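\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tG}{\widetilde G}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Recovering a count distribution from its jittered medians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the sum of $n$ independent copies of an integer-valued random variable $X$, and let $U$ be an independent uniform variable on $(0,1)$. We prove that the medians of $S_n+U$, for large $n$, determine the distribution of $X$ whenever $X$ has span one and exponentially decaying tails and $2\E X$ is not an integer. Uniqueness holds against every count distribution, without any moment assumption, and against every integrable distribution on $\Z$. The information comes from the small oscillation of the median, which Coeurjolly and Rousseau-Tr\'epanier found in the Poisson case. We identify the cumulants revealed at each order in $1/n$, and show that neither the jitter nor the condition on the mean can be dropped.
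\end{abstract}

\section{Introduction and position of the problem}

Median-based methods for count data often begin by jittering, that is, by adding to each count an independent variable $U$, uniform on $(0,1)$. Let $\Me(Z)=\inf\{x:\P(Z\le x)\ge 1/2\}$ denote the median of a random variable $Z$. For an integer-valued variable $X$, let $S_n^X$ be the sum of $n$ independent copies of $X$. We call
\[
M_n(X)=\Me(S_n^X+U),\qquad n\ge1,
\]
the \emph{jittered medians} of $X$. We say that $X$ has \emph{span one} if it is not concentrated on a progression $a+d\Z$ with $d\ge2$. The fractional part of $x$ is written $\{x\}$.

For a Poisson variable $N_\lambda$ with mean $\lambda$, the difference $\Me(N_\lambda)-\lambda$ is bounded but has no limit \cite{choi,adell}. Coeurjolly and Rousseau-Tr\'epanier \cite{crt} showed that jittering reduces the oscillation to the order $1/\lambda$. Their result can be written as
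\begin{equation}\label{eq:crt}
\Me(N_\lambda+U)=\lambda+\frac13+\frac1\lambda\Big(\frac{u(1-u)^2}{3}-\frac8{405}\Big)+o\Big(\frac1\lambda\Big),
\quad u=\Big\{\lambda+\frac13\Big\}.
\end{equation}
The analogue of the constant $1/3$ was then obtained by Ouimet \cite{ouimet} for the negative binomial distribution and by Denakpo and Ouimet \cite{denakpo} for the Skellam distribution. For sums of continuous variables, expansions of the median go back to Haldane \cite{haldane} and Hall \cite{hall}.

All these works compute medians from a distribution. We ask the converse question: \emph{can another distribution have the same jittered medians as the Poisson distribution, and more generally, does $(M_n(X))$ determine the law of $X$?} One would expect the medians to carry too little information. For a continuous law, each new power of $1/n$ in their expansion supplies one number and involves two new cumulants. Moreover, the medians of the sums are the same for all laws with a positive density that are symmetric about a given point.

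We show that the oscillation in \eqref{eq:crt} supplies the missing equations. If $X$ has span one, all moments finite and $2\E X\notin\Z$, then its jittered medians determine every moment. They also force any competing count distribution to have finite moments of all orders, although medians are normally used for their insensitivity to tails.

The closest inverse results that we know use other functionals of the sums. Kwa\'snicki \cite{kwasnicki} proved the conjecture of Chaumont and Doney \cite{chaumont} that a random walk with some positive steps is determined by the laws of $\max(S_n,0)$. This uses a whole distribution for each $n$, whereas we use one number. Braverman, Mallows and Shepp \cite{bms} considered the numbers $\E|S_n|$, which turn out not to characterize the Gaussian law \cite{lara}. Return probabilities are considered in \cite{bgm}. To our knowledge, the question has not been raised for jittered medians.

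The two theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:sharp} examines what happens when the mean is an integer or the jitter is removed. Four technical lemmas are collected in the Appendix.

\section{Main results}\label{sec:main}

Throughout, $X$ is integer-valued, has span one, and has finite moments of all orders. Its cumulants are $\kappa_1=\mu$, $\kappa_2=\sigma^2$, $\kappa_3,\dots$, and we put
\[
\gamma_j=\frac{\kappa_j}{\sigma^2},\qquad \gamma=\gamma_3,\qquad c=-\frac\gamma6,\qquad u_n=\Big\{n\mu+\frac12+c\Big\}.
\]
Let $A$ and $B$ be the continuous $1$-periodic functions equal to $u(1-u)$ and $u(1-u)(1-2u)$ on $[0,1]$. A routine Edgeworth computation (Lemma~\ref{lem:exp}) extends \eqref{eq:crt} to
\begin{equation}\label{eq:direct}
M_n(X)=n\mu+\frac12+c+\frac{h(u_n)}{n\sigma^2}+O(n^{-2}),
\end{equation}
where
\[
h=\beta+\frac{\gamma A+B}{6},\qquad
\beta=\frac{17\gamma^3}{324}-\frac{\gamma\gamma_4}{12}+\frac{\gamma_5}{40}-\frac{\gamma}{72}.
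\]
For the Poisson law all the $\gamma_j$ equal $1$, and we recover $h(u)=u(1-u)^2/3-8/405$.

\begin{theorem}\label{thm:1}
Assume that $2\mu\notin\Z$. Let $Y$ be an integer-valued random variable that is nonnegative or integrable. The following are equivalent.
\begin{itemize}
\item[(i)] $M_n(Y)-M_n(X)=O(n^{-r})$ as $n\to\infty$, for every $r$.
\item[(ii)] $Y$ has span one, and all its moments are finite and equal to those of $X$.
\end{itemize}
In particular, if $\E e^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$ and $M_n(Y)=M_n(X)$ for all large $n$, then $Y$ and $X$ have the same distribution.
\end{theorem}

The last assertion follows from the equivalence, since such an $X$ is determined by its moments. It applies to all Poisson, binomial, negative binomial and Skellam laws with $2\mu\notin\Z$. Taking $X=N_{1/3}$, we also see that the unit-rate Poisson process is the only nondecreasing integer-valued L\'evy process $(Y_\lambda)$ such that $\Me(Y_\lambda+U)=\Me(N_\lambda+U)$ for all large $\lambda$.

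When $Y$ is known to have moments, we can say exactly what each order reveals. It is then enough that the oscillation in \eqref{eq:direct} be present.

\begin{theorem}\label{thm:2}
Assume that the sequence $(h(u_n))$ is not constant, which is the case whenever $2\mu\notin\Z$. Let $Y$ be integer-valued, with span one and finite moments of all orders, and let $r\ge1$ be an integer. Then $M_n(Y)-M_n(X)=o(n^{-r})$ if and only if $X$ and $Y$ have the same values of
\[
\kappa_1,\ \kappa_2,\ \dots,\ \kappa_{2r+1}\qquad\text{and}\qquad
\kappa_{2r+3}-\frac{(r+1)(2r+3)}{3}\,\frac{\kappa_3}{\kappa_2}\,\kappa_{2r+2}.
\]
\end{theorem}

For instance, let $\lambda\notin\Z$. Among the variables $Y$ of Theorem~\ref{thm:2}, those for which $M_n(Y)$ obeys \eqref{eq:crt} with parameter $n\lambda$ are exactly those with $\kappa_1=\kappa_2=\kappa_3=\lambda$ and $10\kappa_4-3\kappa_5=7\lambda$.

\subsection{Two relations imposed by the oscillation}

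Let $Y$ be integer-valued, with span one and finite mean $\mu$, and put $\phi_Y(t)=\E e^{it(Y-\mu)}$. On $[-\pi,\pi]$ we have $|\phi_Y(t)|\le e^{-\alpha t^2}$ and $|\phi_Y(t)-1|\le C|t|$. Here and below, $\alpha$ and $C$ are positive constants that may change from line to line, and integrals in $t$ are over $[-\pi,\pi]$. With $w(t)=t/(2\sin(t/2))$, define the real function
\begin{equation}\label{eq:G}
G_n^Y(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{w(t)}{-it}\,e^{-itx}\phi_Y(t)^n\dd t .
\end{equation}
For $y\in\Z+1/2$, the Dirichlet kernel $\sin(ty)/\sin(t/2)$ has average $\mathrm{sign}(y)$. Hence
\[
G_n^Y(k-1/2-n\mu)=\P(S_n^Y<k)-1/2,\qquad k\in\Z.
\]
Let $I_nf$ denote the piecewise linear interpolant of a function $f$ at the nodes $\Z-1/2-n\mu$. Then
\[
I_nG_n^Y(x)=\P(S_n^Y+U\le n\mu+1/2+x)-1/2 .
\]
Thus $I_nG_n^Y$ is nondecreasing and $1$-Lipschitz, and it vanishes at
\[
m_n^Y=M_n(Y)-n\mu-1/2.
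\]

Let $\Delta$ be the forward difference in $n$. Applying $\Delta$ multiplies the integrand in \eqref{eq:G} by $\phi_Y-1$, and differentiating in $x$ multiplies it by $-it$. Therefore, uniformly in $x$,
\begin{equation}\label{eq:smooth}
\Delta^d(G_n^Y)^{(\ell)}(x)=O(n^{-(d+\ell)/2}),\qquad d+\ell\ge1.
\end{equation}
So $G_n^Y$ varies slowly with $n$, while the nodes move by $\mu$ at each step. Theorem~\ref{thm:1} rests on the following consequence.

\begin{proposition}\label{prop:key}
Assume that $2\mu\notin\Z$, that $Y$ has span one and mean $\mu$, and that condition (i) of Theorem~\ref{thm:1} holds. Let $(f_n)$ be either $(G_n^Y)$ or $(G_n^Y-G_n^X)$. Put $f_{n,\ell}=f_n^{(\ell)}(c)$ and
\[
e_n=\frac{|f_{n,1}|}{n^2}+\frac{|f_{n,2}|+|f_{n,3}|}{n}+\sup_{|x-c|\le2}|f_n^{(4)}(x)|.
\]
For every integer $r\ge1$ there are $J$ and $C$ such that, for all large $N$ and all $n\in[N,N+J]$,
\begin{equation}\label{eq:key}
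\Big|f_{n,2}+\frac{\gamma f_{n,1}}{3n\sigma^2}\Big|+\Big|f_{n,3}+\frac{f_{n,1}}{n\sigma^2}\Big|
\le C\max_{N\le j\le N+J}e_j+CN^{-r}.
\end{equation}
\end{proposition}

\begin{proof}
In both cases, (i) gives $I_nf_n(m_n^X)=O(n^{-r})$. The nodes surrounding $c$ are $c-u_n$ and $c+1-u_n$. The interpolants of $(x-c)^2$ and $(x-c)^3$ therefore take the values $A(u_n)$ and $B(u_n)$ at $c$. They are Lipschitz on $[c-1,c+1]$, uniformly in $n$, and $I_n$ preserves affine functions. Expanding $f_n$ to third order at $c$ and using \eqref{eq:direct}, we obtain
\begin{equation}\label{eq:three}
a_0(n)+a_1(n)A(u_n)+a_2(n)B(u_n)=O(e_n+n^{-r}),
\end{equation}
where
\[
a_0=f_{n,0}+\frac{\beta f_{n,1}}{n\sigma^2},\qquad
2a_1=f_{n,2}+\frac{\gamma f_{n,1}}{3n\sigma^2},\qquad
6a_2=f_{n,3}+\frac{f_{n,1}}{n\sigma^2}.
\]
By \eqref{eq:smooth} and the Leibniz rule, $\Delta^{2r}a_i(n)=O(n^{-r})$. Take $J$ from Lemma~\ref{lem:sep} with $D=2r$. Newton's formula gives polynomials $P_i$ of degree less than $2r$, depending on $N$, such that $a_i(N+j)=P_i(j)+O(N^{-r})$ for $0\le j\le J$. Inserting them in \eqref{eq:three} and applying Lemma~\ref{lem:sep} with $u=u_N$ yields \eqref{eq:key}.
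\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

Lemma~\ref{lem:comp}, applied for each $r$, shows that (ii) implies (i). Assume (i). We shall use the second relation in \eqref{eq:key}, together with positivity, to prove that the moments of $Y$ exist. The general idea of deducing moments from the accuracy of an expansion is classical, see Ibragimov \cite{ibragimov}.

\medskip\noindent\emph{Step 1: mean and span.}
By the law of large numbers, $M_n(Y)/n\to\E Y\in(-\infty,\infty]$, so $\E Y=\mu$. Suppose that $Y$ is concentrated on $a+d\Z$ with $d\ge2$. Then $M_n(Y)-na\in d\Z+[0,1]$. By (i) and \eqref{eq:direct}, all limit points of $n(\mu-a)+1/2+c$ in the circle $\R/d\Z$ lie in a closed half-circle. This is impossible, because the rotation by $\mu-a$ has infinite order or order at least three. Hence $Y$ has span one.

\medskip\noindent\emph{Step 2: variance.}
Let $0<V<\Var Y\le\infty$. Apply Proposition~\ref{prop:key} to $f_n=G_n^Y$ with $r=5$, and let $\bar p_n$ be as in Lemma~\ref{lem:local}. By part (a) of that lemma, $e_n=o(\bar p_n/n)+O(n^{-5})$. By part (c), there are arbitrarily large $N$ with $\bar p_N\ge N^{-2}$. For each of them, choose $n\in[N,N+J]$ maximizing $\bar p_n$. Along these $n$, \eqref{eq:key} and parts (a) and (b) give
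\[
f_{n,3}=-(1+o(1))\frac{\bar p_n}{n\sigma^2}
\qquad\text{and}\qquad
f_{n,3}\ge-(1+o(1))\frac{\bar p_n}{nV}.
\]
Thus $V\le\sigma^2$, and $Y$ has finite variance.

Next, \eqref{eq:smooth} gives $e_n=O(n^{-2})$, so that $f_{n,3}+f_{n,1}/(n\sigma^2)=O(n^{-2})$. Since $w(t)e^{-itc}=1+O(|t|)$, this implies
\begin{equation}\label{eq:var}
\int(1-n\sigma^2t^2)\,\phi_Y(t)^n\dd t=O(1/n).
\end{equation}
Multiply by $\sqrt n$ and set $t=s/\sqrt n$. Dominated convergence gives $\Var Y=\sigma^2$.

\medskip\noindent\emph{Step 3: moments of order less than three.}
Put $W=Y-\mu$ and $\phi=\phi_Y$. Integrating $\phi^{n+1}$ by parts, and using $\phi-1=O(t^2)$ and $\phi'=O(|t|)$, we get $\int\phi^n\dd t=-n\int t\phi'\phi^n\dd t+O(n^{-3/2})$. Hence \eqref{eq:var} becomes
\begin{equation}\label{eq:R}
\int R(t)\phi(t)^n\dd t=O(n^{-2}),\qquad R(t)=t\phi'(t)+\sigma^2t^2 .
\end{equation}
Define
\[
\eta(t)=\E[W^2\min(1,t^2W^2)],\qquad \xi(t)=\E[W^2\min(1,|tW|)],
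\]
and let $\eta_n,\xi_n$ be their values at $n^{-1/2}$. We have $\Re R=\E[tW(tW-\sin tW)]$, $\Im R=\E[tW(\cos tW-1)]$ and $\Im\phi=\E[\sin tW-tW]$. Consequently
\[
C^{-1}t^2\eta(t)\le\Re R(t)\le Ct^2\eta(t),\qquad |\Im R(t)|+|\Im\phi(t)|\le Ct^2\xi(t).
\]
For $t=s/\sqrt n$ we also have
\[
\min(1,s^2)\,\eta_n\le\eta(t)\le\max(1,s^2)\,\eta_n,\qquad \xi(t)\le\max(1,|s|)\,\xi_n.
\]
By dominated convergence, replacing $\phi^n$ by $e^{-n\sigma^2t^2/2}$ in $\int\Re R\;\Re(\phi^n)\dd t$ makes an error $o(n^{-3/2}\eta_n)$. This integral is therefore at least $C^{-1}n^{-3/2}\eta_n$ for large $n$. On the other hand, $|\Im(\phi^n)|\le n|\phi|^{n-1}|\Im\phi|$, so $\int|\Im R\;\Im(\phi^n)|\dd t\le Cn^{-3/2}\xi_n^2$. The real part of \eqref{eq:R} now gives
\[
\eta_n\le C\xi_n^2+Cn^{-1/2}.
\]
By the Cauchy--Schwarz inequality, $\xi_n^2\le2K^6/n+2\eta_n\,\E[W^2;|W|>K]$ for every $K>0$. Choosing $K$ large, we conclude that $\eta_n=O(n^{-1/2})$. Since $n\P(|W|>\sqrt n)\le\eta_n$, it follows that $\P(|W|>x)=O(x^{-3})$.

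\medskip\noindent\emph{Step 4: all moments.}
For an integer $k\ge3$, consider the statement
\[
(\mathrm H_k)\qquad \E|Y|^s<\infty\ \text{ for }0<s<k,\qquad \E Y^j=\E X^j\ \text{ for }1\le j\le k-1 .
\]
We have proved $(\mathrm H_3)$. We now assume $(\mathrm H_k)$ and prove $(\mathrm H_{k+1})$. Write $\tO(n^{-s})$ for a quantity that is $O(n^{-s+\varepsilon})$ for every $\varepsilon>0$.

Let $\delta=\phi_Y-\phi_X$. For every $\varepsilon\in(0,1)$ we have $\delta(t)=O(|t|^{k-\varepsilon})$, and both $\phi_X$ and $\phi_Y$ equal $e^{-\sigma^2t^2/2}+O(|t|^{3-\varepsilon})$. The identity $\phi_Y^n-\phi_X^n=\delta\sum_{j<n}\phi_Y^j\phi_X^{n-1-j}$ then gives
\begin{multline}\label{eq:lin}
w(t)e^{-itc}(\phi_Y^n-\phi_X^n)\\
=n\delta(t)e^{-n\sigma^2t^2/2}+O\big(n|t|^{k-\varepsilon}(|t|+n|t|^{3-\varepsilon})e^{-\alpha nt^2}\big).
\end{multline}
Take $f_n=G_n^Y-G_n^X$. The same identity shows that $f_n^{(\ell)}=\tO(n^{1-(k+\ell)/2})$ uniformly in $x$. Hence $e_n=\tO(n^{-1-k/2})$, and Proposition~\ref{prop:key} yields
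\begin{equation}\label{eq:gain}
f_{n,2}=\tO(n^{-(k+1)/2}),\qquad f_{n,3}+\frac{f_{n,1}}{n\sigma^2}=\tO(n^{-1-k/2}).
\end{equation}

Let $\nu$ be the law of $W$ minus the law of $X-\mu$, and let $\varphi_n$ be the $N(0,n\sigma^2)$ density. Insert \eqref{eq:lin} in the integral for $f_{n,\ell}$ and extend the main term to $t\in\R$, at an exponentially small cost. Fourier inversion gives
\[
f_{n,\ell}=(-1)^{\ell-1}n\int\varphi_n^{(\ell-1)}\dd\nu+\tO(n^{(1-k-\ell)/2}),\qquad \ell=1,2,3.
\]
Now $-\varphi_n'(y)=y\varphi_n(y)/(n\sigma^2)$ and $\varphi_n''(y)+\varphi_n(y)/(n\sigma^2)=y^2\varphi_n(y)/(n\sigma^2)^2$. With $\theta=1/(2n\sigma^2)$, the relations \eqref{eq:gain} thus read
\begin{align}
\int y\,e^{-\theta y^2}\nu(\mathrm dy)&=\tO(n^{-k/2}),\label{eq:odd}\\
\int y^2e^{-\theta y^2}\nu(\mathrm dy)&=\tO(n^{-(k-1)/2}).\label{eq:even}
\end{align}

For $p\ge1$, let $T_p(z)=(-1)^p\big(e^{-z}-\sum_{j<p}(-z)^j/j!\big)$. On $[0,\infty)$ this function is increasing, $0\le T_p(z)\le z^p/p!$, and $T_p(z)\sim z^p/p!$ as $z\to0$. Whenever the even moments of $\nu$ vanish up to order $2p$, \eqref{eq:even} can be written
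\begin{equation}\label{eq:taub}
\E[W^2T_p(\theta W^2)]=\Big(\frac{\E(X-\mu)^{2p+2}}{p!}+o(1)\Big)\theta^p+\tO(n^{-(k-1)/2}).
\end{equation}
If $k$ is even, use this first with $p=k/2-1$ and divide by $\theta^p$. Fatou's lemma gives $\E W^k<\infty$, and dominated convergence then gives $\E W^k=\E(X-\mu)^k$.

Whatever the parity of $k$, we may now use \eqref{eq:taub} with $p=\lfloor k/2\rfloor$. The right side is $\tO(n^{-(k-1)/2})$ and the left side is at least $\theta^{-1}T_p(1)\P(\theta W^2>1)$. Hence $\P(|W|>x)=O(x^{-k-1+\varepsilon})$ for every $\varepsilon>0$, and $\E|Y|^s<\infty$ for $s<k+1$.

Finally, if $k=2p+1$ is odd, the left side of \eqref{eq:odd} equals $(-1)^p\int yT_p(\theta y^2)\nu(\mathrm dy)$. Dividing by $\theta^p$ and using dominated convergence, we get $\int y^k\nu(\mathrm dy)=0$. This proves $(\mathrm H_{k+1})$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

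If $2\mu\notin\Z$, the points $u_1,u_2,u_3$ are distinct, and Lemma~\ref{lem:sep}(a) shows that $(h(u_n))$ is not constant. In general, each $u_n$ is a limit point of the sequence $(u_n)$ in $\R/\Z$. So if $(h(u_n))$ is not constant, it does not converge.

The ``if'' part is contained in Lemma~\ref{lem:comp}. Conversely, suppose that $M_n(Y)-M_n(X)=o(n^{-r})$. By \eqref{eq:direct}, $X$ and $Y$ have the same $\mu$ and $\gamma$, hence the same $u_n$, and their functions $h$ differ by a constant. Comparing the terms of order $1/n$, we see that $(1/\Var Y-1/\sigma^2)h(u_n)$ converges. Thus $\Var Y=\sigma^2$, and the first three cumulants agree.

Suppose that the first $2s+1$ cumulants agree, where $1\le s\le r$, and apply Lemma~\ref{lem:comp} with $s$ in place of $r$. By \eqref{eq:comp1}, $b=0$. If $s=r$, this is the required conclusion. If $s<r$, then \eqref{eq:comp2} forces $a=0$, because $(h(u_n))$ does not converge. The first $2s+3$ cumulants then agree, and we conclude by induction. \qed

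\section{Role of the assumptions}\label{sec:sharp}

\subsection{Integer and half-integer means}

Theorem~\ref{thm:1} fails for every $\mu$ with $2\mu\in\Z$. Indeed, all laws of span one and finite variance that are symmetric about $\mu$ have $M_n=n\mu+1/2$ for large $n$.

For the Poisson law we can be more precise. If $\lambda\in\Z+1/2$, then $u_n$ alternates between $5/6$ and $1/3$, where $h$ takes different values, so Theorem~\ref{thm:2} applies. If $\lambda$ is an integer, the oscillation disappears and we have the following.

\begin{proposition}
Let $\lambda$ be a positive integer. There is an integer-valued $Y$ with span one, finite moments of all orders and $\kappa_4(Y)\ne\lambda$, such that $M_n(Y)-M_n(N_\lambda)=O(n^{-r})$ for every $r$.
\end{proposition}

\begin{proof}
Consider a law of span one with all moments finite and $\kappa_1=\kappa_2=\kappa_3=\lambda$. The nodes surrounding $c=-1/6$ are $\pm1/2$ for all $n$, so for large $n$
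\[
m_n=-\frac12-\frac{G_n(-1/2)}{G_n(1/2)-G_n(-1/2)}.
\]
By Lemma~\ref{lem:exp}, $m_n$ has a complete expansion in powers of $1/n$ with constant coefficients.

Let $Y_0$ have generating function $e^{\lambda(z-1)}+\varepsilon(1-z)^4$, with $\varepsilon>0$ small. Its first three moments are those of $N_\lambda$ and its fourth is not. Suppose that $Y_{r-1}$ has been constructed, gives positive mass to every nonnegative integer, and satisfies $M_n(Y_{r-1})-M_n(N_\lambda)=O(n^{-r})$. By \eqref{eq:comp1}, this error becomes $O(n^{-r-1})$ if we keep the first $2r+2$ moments and add a suitable number $\rho$ to the next one.

To do so, add to the law of $Y_{r-1}$ the signed measure representing $\rho$ times the divided difference at the points $0,1,\dots,2r+2,K$. Here $K$ is an integer of large modulus with the sign of $\rho$. This measure has the required moments. Its mass at $K$ is $\rho/\prod_{j=0}^{2r+2}(K-j)\ge0$, and its total variation is $O(1/|K|)$. For $|K|$ large we obtain a probability law $Y_r$ that still gives positive mass to every nonnegative integer.

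Choosing $|K|$ large enough at each step, we make $Y_r$ converge in total variation to a law $Y$ with positive mass at $0$ and $1$. Each moment of $Y_r$ is eventually constant in $r$. By uniform integrability, $Y$ has the fourth moment of $Y_0$ and the first $2r+3$ moments of $Y_r$. Then \eqref{eq:comp1} gives $M_n(Y)-M_n(Y_r)=O(n^{-r-1})$ for every $r$.
\end{proof}

Thus, among laws on $\Z$ of span one with all moments finite, the asymptotics of the jittered medians characterize $N_\lambda$ if and only if $\lambda$ is not an integer. We do not know whether exact equality of all the jittered medians characterizes $N_\lambda$ when $\lambda$ is an integer.

\subsection{Medians without jitter}

The ordinary medians do not characterize the Poisson law, even if all of them are known.

\begin{proposition}
For almost every $\lambda>0$, there is a non-Poisson count variable $Y$ with span one and all exponential moments finite, such that $\Me(S_n^Y)=\Me(N_{n\lambda})$ for every $n\ge1$.
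\end{proposition}

\begin{proof}
For $k\ge0$, let $\lambda_k$ solve $\P(N_{\lambda_k}\le k)=1/2$. It is known that $k<\lambda_k<k+1$, see \cite{choi}. In a bounded interval, the set of $\lambda$ such that $|n\lambda-\lambda_k|<n^{-3/2}$ for some $k$ has measure $O(n^{-3/2})$. By the Borel--Cantelli lemma, almost every $\lambda$ belongs to only finitely many of these sets and is not of the form $\lambda_k/n$. Fix such a $\lambda$. We have
\[
\P(N_{n\lambda}\le k)-\frac12=\int_{n\lambda}^{\lambda_k}\P(N_s=k)\dd s .
\]
Stirling's formula provides $\rho>0$ such that $|\P(N_{n\lambda}\le k)-1/2|\ge\rho n^{-2}$ for all $n\ge1$ and $|k-n\lambda|\le3$. By monotonicity in $k$, this bound holds for all $k$.

Let $Y$ have generating function $e^{\lambda(z-1)}+\varepsilon(1-z)^6$. By \eqref{eq:G}, uniformly in $n$, $k$ and small $\varepsilon>0$,
\[
|\P(S_n^Y\le k)-\P(N_{n\lambda}\le k)|\le C\varepsilon n\int|t|^5e^{-\alpha nt^2}\dd t\le C\varepsilon n^{-2}.
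\]
If $C\varepsilon<\rho$, the two probabilities are always on the same side of $1/2$.
\end{proof}

\appendix
\section{Technical lemmas}

The first lemma is the lattice Edgeworth expansion near the mean (compare \cite{kolassa}). We write $\tG_n^X=\sqrt{2\pi n\sigma^2}\,G_n^X$.

\begin{lemma}\label{lem:exp}
There are polynomials $Q_j$ such that, for every $J$ and locally uniformly in $x$,
\[
\tG_n^X(x)=\sum_{j=0}^{J}\frac{Q_j(x)}{(n\sigma^2)^j}+O(n^{-J-1}),
\]
and this expansion may be differentiated in $x$. We have $Q_0(x)=x-c$ and $I_nQ_1(c)=-h(u_n)$. The slopes of $I_n\tG_n^X$ on $[c-1,c+1]$ are $1+O(1/n)$, and \eqref{eq:direct} holds.
\end{lemma}

\begin{proof}
Put $\tau=(n\sigma^2)^{-1/2}$, $t=\tau s$ and $z=is$ in \eqref{eq:G}. The range $|s|>\log n$ contributes less than any power of $1/n$. On the remaining range, Taylor's formula gives
\[
w(t)e^{-itx}\phi_X(t)^n=e^{-s^2/2}\exp(\tau E_1+\tau^2E_2+\tau^3E_3+\cdots),
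\]
with
\[
E_1=-xz+\frac{\gamma z^3}6,\qquad E_2=\frac{\gamma_4z^4-z^2}{24},\qquad E_3=\frac{\gamma_5z^5}{120}.
\]
In general, $E_j$ is a polynomial in $x$ and $z$ that has the parity of $j$ in $z$ and vanishes at $z=0$. Expand the last exponential in powers of $\tau$. The remainder after the term in $\tau^{m-1}$ is $O(\tau^m|s|(1+|s|)^{C})$, so we may divide by $s$ and integrate term by term. Only odd powers of $\tau$ contribute. The same argument applies to the derivatives in $x$.

The standard Gaussian average of $z^{2j}$ is $(-1)^j(2j-1)!!$. Averaging $-E_1/z$ gives $Q_0=x+\gamma/6$, and averaging $-(E_3+E_1E_2+E_1^3/6)/z$ gives
\[
Q_1=-\frac{x^3}6-\frac{\gamma x^2}4+\frac{1+3\gamma_4-5\gamma^2}{24}\,x
+\frac{\gamma+5\gamma\gamma_4}{48}-\frac{\gamma_5}{40}-\frac{35\gamma^3}{432}.
\]
Thus $Q_1(c)=-\beta$, $Q_1''(c)=-\gamma/3$ and $Q_1'''=-1$, whence $I_nQ_1(c)=-h(u_n)$. Finally, on $[c-1,c+1]$,
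\[
I_n\tG_n^X(x)=x-c+\frac{I_nQ_1(x)}{n\sigma^2}+O(n^{-2}),
\]
with slopes $1+O(1/n)$. Its zero is $c+O(1/n)$, and \eqref{eq:direct} follows because $I_nQ_1$ is Lipschitz there, uniformly in $n$.
\end{proof}

\begin{lemma}\label{lem:sep}
(a) A nonzero linear combination of $1$, $A$ and $B$ has at most two zeros in $[0,1)$.

(b) Let $2\mu\notin\Z$ and $D\ge1$. Fix a norm on the triples $P=(P_0,P_1,P_2)$ of real polynomials of degree less than $D$. There are $J$ and $C$ such that, for all $P$ and all $u\in\R$,
\[
\|P\|\le C\max_{0\le j\le J}\big|P_0(j)+P_1(j)A(u+j\mu)+P_2(j)B(u+j\mu)\big|.
\]
\end{lemma}

\begin{proof}
(a) On $[0,1]$, such a combination $f$ is a nonzero polynomial of degree at most three with $f(0)=f(1)$. If it had three zeros $v_i\in[0,1)$, it would be a multiple of $\prod(v-v_i)$. But this product is nonpositive at $0$ and positive at $1$.

(b) Suppose that, for some $u$ and some $P\ne0$, the expression inside the absolute value vanishes for every $j\ge0$. Dividing by the highest power of $j$ present in $P$, we find a nonzero combination $f$ of $1,A,B$ with $f(u+j\mu)\to0$. Every point of the orbit of a rotation is a limit point of that orbit. So $f$ vanishes at $u$, $u+\mu$ and $u+2\mu$, which are distinct modulo $1$. This contradicts (a).

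The open sets on which the $j$th expression is nonzero therefore cover the compact set $\{\|P\|=1\}\times\R/\Z$. A finite subcover gives $J$, and continuity and homogeneity give $C$.
\end{proof}

Part (b) of the next lemma is an analogue for random walks of the Li--Yau inequality for the heat equation \cite{liyau}. It is what rules out an infinite variance.

\begin{lemma}\label{lem:local}
Let $Y$ be integer-valued with span one and finite mean $\mu$, and let $0<V<\Var Y\le\infty$. Put $G_n=G_n^Y$, $\zeta_n=n^{-1/2}\log n$, $k_n=\lfloor n\mu+1/2+c\rfloor$ and $\bar p_n=\P(S_n^Y=k_n)$. As $n\to\infty$:
\begin{itemize}
\item[(a)] $G_n'(c)=(1+o(1))\bar p_n+O(n^{-5})$, and $|G_n^{(\ell)}(x)|\le C\zeta_n^{\ell-1}\bar p_n+Cn^{-5}$ for $1\le\ell\le4$ and $|x-c|\le2$;
\item[(b)] $G_n'''(c)\ge-\bar p_n/(nV)-Cn^{-5}$;
\item[(c)] $\bar p_n\ge n^{-2}$ for infinitely many $n$.
\end{itemize}
\end{lemma}

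\begin{proof}
Choose $K$ so large that the law of $Y$ given $|Y|\le K$ has span one and its variance $v$ satisfies $v\,\P(|Y|\le K)>V'$ for some $V'>V$. Let $\mu'$ be its mean and $q_N$ the mass function of its $N$th convolution power. We use the local Edgeworth expansion for integer laws of span one with all moments finite \cite[Ch.~VII, Theorem~13]{petrov}. It provides polynomials $H_j$ such that, uniformly in $k\in\Z$,
\[
q_N(k)=\frac{e^{-z^2/2}}{\sqrt{2\pi Nv}}\Big(1+\sum_{j=1}^9\frac{H_j(z)}{N^{j/2}}\Big)+O(N^{-5}),
\qquad z=\frac{k-N\mu'}{\sqrt{Nv}}.
\]
Let $\nabla$ be the forward difference in $k$, and fix $\ell\ge0$. If $|z|>\log N$, then $\nabla^\ell q_N(k)=O(N^{-5})$. If $|z|\le\log N$, differentiating the main term gives, uniformly,
\[
\nabla^\ell q_N(k)=(Nv)^{-\ell/2}\big((-1)^\ell\mathrm{He}_\ell(z)+o(1)\big)q_N(k)+O(N^{-5}),
\]
where $\mathrm{He}_\ell$ is the $\ell$th Hermite polynomial. Note that $\mathrm{He}_2(z)=z^2-1\ge-1$.

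Let $p_n$ be the mass function of $S_n^Y$. Conditioning on the indices and values of the summands of modulus greater than $K$ shows that $p_n$ is a mixture of integer translates of $q_N$. Here $N$ is binomial with parameters $n$ and $\P(|Y|\le K)$. Outside an event of exponentially small probability, $N/n$ lies in any prescribed neighborhood of $\P(|Y|\le K)$. Averaging, we get for large $n$ and all $k$
\begin{equation}\label{eq:harnack}
|\nabla^\ell p_n(k)|\le C\zeta_n^\ell p_n(k)+Cn^{-5},\qquad
\nabla^2p_n(k)\ge-\frac{p_n(k)}{nV'}-Cn^{-5}.
\end{equation}

By \eqref{eq:smooth}, $G_n^{(10)}=O(n^{-5})$. Newton's interpolation formula at ten consecutive nodes therefore gives
\[
G_n(c-u_n+y)=G_n(c-u_n)+\sum_{\ell=1}^9\binom y\ell\nabla^{\ell-1}p_n(k_n)+O(n^{-5})
\]
for bounded $y$, with the same error for the first four derivatives. Together with \eqref{eq:harnack} and $\zeta_n^3=o(1/n)$, this proves (a) and (b).

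A centered integrable random walk on $\R$ is recurrent \cite{chung}, so $\sum_n\P(|S_n^Y-n\mu|\le1)=\infty$. By \eqref{eq:harnack} with $\ell=1$, the $n$th term is at most $C\bar p_n+Cn^{-5}$. Hence $\sum\bar p_n=\infty$, which implies (c).
\end{proof}

\begin{lemma}\label{lem:comp}
Let $r\ge1$. Let $X$ and $Y$ be integer-valued, with span one, finite moments of all orders and the same first $2r+1$ cumulants. Put $\delta_j=\kappa_j(Y)-\kappa_j(X)$,
\[
a=\Big(\frac2{\sigma^2}\Big)^{r+1}\frac{\delta_{2r+2}}{(2r+2)!},\qquad
b=\frac{(r+1)\gamma}{3}\,a-\Big(\frac2{\sigma^2}\Big)^{r+1}\frac{\delta_{2r+3}}{(2r+3)!},
\]
and $\omega=\prod_{j=0}^r(-\frac12-j)$. Then
\begin{equation}\label{eq:comp1}
M_n(Y)-M_n(X)=-\omega b\,n^{-r}+O(n^{-r-1}).
\end{equation}
If $b=0$, there is a constant $C_0\in\R$ such that
\begin{equation}\label{eq:comp2}
M_n(Y)-M_n(X)=\Big(\frac{(2r+2)\omega a}{\sigma^2}\,h(u_n)+C_0+o(1)\Big)n^{-r-1}.
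\end{equation}
\end{lemma}

\begin{proof}
Put $\chi=\phi_X-1=\frac12\sigma^2(it)^2\big(1+\gamma it/3+O(t^2)\big)$. Matching Taylor coefficients, we find real numbers $a',b'$ such that, on $[-\pi,\pi]$,
\[
\phi_Y=\phi_X(1+\psi)+O(t^{2r+6}),\qquad \psi=(a-ibt)\chi^{r+1}+(a'-ib't)\chi^{r+2}.
\]
Taylor's formula for $z\mapsto z^n$ on the segment from $\phi_X(t)$ to $\phi_Y(t)$ gives
\begin{multline*}
\phi_Y^n=\phi_X^n\Big(1+n\psi+\binom n2(a^2-2iabt)\chi^{2r+2}\Big)\\
+O\big((nt^{2r+6}+n^2t^{4r+6}+n^3t^{6r+6})e^{-\alpha nt^2}\big).
\end{multline*}
Insert this in \eqref{eq:G} and write $G_n=G_n^X$. Multiplication by $\chi$ corresponds to $\Delta$, and multiplication by $-it$ to differentiation in $x$. Since $r\ge1$, we obtain
\begin{multline*}
G_n^Y=G_n+n\Delta^{r+1}(aG_n+bG_n')+n\Delta^{r+2}(a'G_n+b'G_n')\\
+\binom n2\Delta^{2r+2}(a^2G_n+2abG_n')+O(n^{-r-2}).
\end{multline*}
Now use Lemma~\ref{lem:exp} with $J$ large. The differences $\Delta^{r+1}n^{-1/2}$ and $\Delta^{r+1}n^{-3/2}$ have leading terms $\omega n^{-r-3/2}$ and $(2r+3)\omega n^{-r-5/2}$. Every term coming from $Q_0$ is affine in $x$. Hence there is an affine function $L$, independent of $n$, such that locally uniformly
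\begin{multline}\label{eq:diff}
\tG_n^Y-\tG_n^X=\frac{\omega(aQ_0+b)}{n^r}\\
+\frac1{n^{r+1}}\Big(\frac{(2r+3)\omega}{\sigma^2}(aQ_1+bQ_1')+L\Big)+O(n^{-r-3/2}).
\end{multline}
Apply $I_n$ and evaluate at $m_n^X=c+O(1/n)$. The left side becomes $I_n\tG_n^Y(m_n^X)=(1+O(1/n))(m_n^X-m_n^Y)$, and \eqref{eq:comp1} follows.

If $b=0$, substituting $Q_0=\tG_n^X-Q_1/(n\sigma^2)+O(n^{-2})$ in \eqref{eq:diff} gives
\[
\tG_n^Y=\Big(1+\frac{\omega a}{n^r}\Big)\tG_n^X+\frac1{n^{r+1}}\Big(\frac{(2r+2)\omega a}{\sigma^2}Q_1+L\Big)+O(n^{-r-3/2}).
\]
Apply $I_n$ at $m_n^X$ again. The first term on the right vanishes, and $I_nQ_1(m_n^X)=-h(u_n)+O(1/n)$. This proves \eqref{eq:comp2} with $C_0=-L(c)$.
\end{proof}

\end{document}
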